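\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}

\title{\large\bf SHARP INEQUALITIES FOR THE DIXON-ANDERSON KERNEL AND FOR RADON TRANSFORMS ON GRASSMANNIANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterates of the Dixon-Anderson kernel carry a $\beta$-Jacobi ensemble of $k$ particles to one of $n<k$ particles, with parameters $a,b>k-n$. For $\beta=1,2,4$ and integer $a,b$, we show that the corresponding operator is a contraction from $L^p$ to $L^{pk/n}$ exactly when $p\ge (a+b+2n-2)/k$, and that the exponent $pk/n$ cannot be increased. We deduce this from a complete determination of the $L^p\to L^q$ norms of the Radon transform from $n$-planes to $k$-planes in $\mathbb{R}^N$, $\mathbb{C}^N$ or $\mathbb{H}^N$, for $1\le n<k<N$. The critical inequality is $\|Rf\|_{N/n}\le\|f\|_{N/k}$, and we find all its non-negative extremals. It contains the Busemann intersection inequality, and the proof uses no symmetrization. For every $\beta>0$ and real parameters we prove the limiting case $p=\infty$: relative entropy per particle, with respect to the Jacobi, Laguerre or Gaussian ensemble, does not increase under the Dixon-Anderson kernel.
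\end{abstract}

\section{Introduction}
Assiotis \cite{Assiotis} showed that the Dixon-Anderson kernel intertwines $\beta$-Laguerre and $\beta$-Jacobi processes of different dimensions, following the result of \cite{RamananShkolnikov} for Dyson Brownian motion. Relations of this kind have mainly served to construct multilevel and infinite dimensional processes (see for example \cite{GorinShkolnikov}, \cite{BudwayShkolnikov}, \cite{BufetovKawamoto}). Here we ask a quantitative question: how much does the kernel smooth, and how much of the law of one level is remembered by the next?

We first fix notation. Let $\beta>0$ and $\theta=\beta/2$. Configurations are unordered, so that all functions of them are symmetric. Given $x\in\mathbb{R}^{n+1}$, let $w=(w_1,\dots,w_{n+1})$ have the Dirichlet$(\theta,\dots,\theta)$ distribution, define $y\in\mathbb{R}^n$ by
\begin{align}\label{roots}
\prod_{j=1}^n(z-y_j)=\sum_{i=1}^{n+1}w_i\prod_{l\ne i}(z-x_l),
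\end{align}
and set $\Lambda_{n,n+1}f(x)=\E f(y)$. This is the \textit{Dixon-Anderson kernel} \cite{Dixon}, \cite{Anderson}. When the $x_i$ are distinct, $y$ interlaces with $x$ and has density proportional to $\prod_{i<j}|y_i-y_j|\prod_{i,j}|x_i-y_j|^{\theta-1}$. For $k>n$ put $\Lambda_{n,k}=\Lambda_{k-1,k}\cdots\Lambda_{n,n+1}$.

The $\beta$-Jacobi ensemble $\M^m_{a,b}$ is the probability measure on $[0,1]^m$ with density proportional to
\begin{align}\label{ensemble}
\prod_{i=1}^m\omega(x_i)\prod_{i<j}|x_i-x_j|^\beta,\qquad \omega(x)=x^{\theta a-1}(1-x)^{\theta b-1}.
\end{align}
Having fixed $n<k$ and $a,b>k-n$, we abbreviate
\begin{align*}
\M_m=\M^m_{a-(m-n),\,b-(m-n)}\quad (n\le m\le k),\qquad N=a+b+2n-2.
\end{align*}
Then $\M_k\Lambda_{n,k}=\M_n$. For $\beta\ge1$ this is Corollary 1.4 of \cite{Assiotis}, and the argument is recalled for all $\beta>0$ in Section \ref{SectionEntropy}. Hence $\Lambda_{n,k}$ is a contraction from $L^p(\M_n)$ to $L^p(\M_k)$. Our first result gives the exact gain of integrability at the classical values of $\beta$.

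\begin{thm}\label{Jacobi}
Let $\beta\in\{1,2,4\}$, let $1\le n<k$, and let $a,b>k-n$ be integers. For $1\le p<\infty$, the inequality
\begin{align}\label{hyper}
\|\Lambda_{n,k}f\|_{L^{pk/n}(\M_k)}\le\|f\|_{L^p(\M_n)}
\end{align}
holds for all $f$ if and only if $p\ge N/k$. When $p=N/k$, there is equality for $f(y)=\prod_j(1+ty_j)^{-\theta k}$, $t>-1$. If $q>pk/n$, then $\Lambda_{n,k}$ is not bounded from $L^p(\M_n)$ to $L^q(\M_k)$.
\end{thm}

This is the restriction, to invariant functions, of an inequality in integral geometry. Let $\K$ be $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$, and let $\beta=\dim_{\mathbb{R}}\K$. Write $G_m$ for the Grassmannian of $m$-dimensional subspaces of $\K^N$, and $\sigma_m$ for its invariant probability measure. For a function $f$ on $G_n$, the \textit{Radon transform} is
\begin{align*}
Rf(E)=\int_{F\subset E}f(F)\,dF,\qquad E\in G_k,
\end{align*}
where $dF$ is the invariant probability measure on the $n$-dimensional subspaces of $E$. For $g\in GL_N(\K)$ and a subspace $W$, let $J_g(W)$ be the factor by which $g:W\to gW$ multiplies real volume. Primes denote conjugate exponents. The following is our main result.

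\begin{thm}\label{Radon}
For all integers $1\le n<k<N$,
\begin{align}\label{critical}
\|Rf\|_{L^{N/n}(\sigma_k)}\le\|f\|_{L^{N/k}(\sigma_n)}.
\end{align}
A non-negative $f\in L^{N/k}$ gives equality if and only if $f=cJ_g^{-k}$ almost everywhere, for some $c\ge0$ and $g\in GL_N(\K)$. Moreover, for $1\le p,q\le\infty$, the norm of $R:L^p(\sigma_n)\to L^q(\sigma_k)$ equals $1$ if
\begin{align}\label{region}
\frac kq\ge\frac np\qquad\text{and}\qquad\frac{N-n}{p'}\ge\frac{N-k}{q'},
\end{align}
and is infinite otherwise.
\end{thm}

\begin{rmk}
Take $\K=\mathbb{R}$, $n=1$, and let $f$ be the $k$-th power of the radial function of a symmetric body. Then (\ref{critical}) is Busemann's intersection inequality \cite{Busemann} for $k=N-1$, and the inequality of Busemann-Straus \cite{BusemannStraus} and Grinberg \cite{Grinberg} for general $k$. In an affine chart it is the endpoint estimate for the $k$-plane transform \cite{Drury}, \cite{Christ84}, whose sharp constant was found by Christ \cite{Christ14} and Drouot \cite{Drouot}. For complex and quaternionic analogues of Busemann's inequality, see \cite{SaroglouWannerer}. The case $k=N-1$ is dual to $n=1$. The problem for transforms between two general Grassmannians is raised by Rubin \cite{Rubin}. We know of no earlier proof of (\ref{critical}) for $1<n<k<N-1$.
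\end{rmk}

Put $k=n+1$ and $f=e^{\phi/p}$ in (\ref{hyper}), with $\phi$ bounded, and let $p\to\infty$. With $\Lambda=\Lambda_{n,n+1}$, the result is
\begin{align}\label{exponential}
\int e^{c\Lambda\phi}\,d\M_{n+1}\le\Big(\int e^\phi\,d\M_n\Big)^c,\qquad c=\frac{n+1}{n}.
\end{align}
This is dual to a contraction of the relative entropy $D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ (see \cite{AhlswedeGacs}, \cite{Salez} for this mechanism in general). The intertwining relations allow us to prove it without a matrix model, and for all three classical families. In the \textit{Laguerre} case, $\M_n$ is given by (\ref{ensemble}) with $\omega(x)=x^{\theta a-1}e^{-\theta x}$ on $[0,\infty)$, and $\M_{n+1}$ has $a-1$ in place of $a$. In the \textit{Gaussian} case, $\omega(x)=e^{-x^2/2}$ on $\mathbb{R}$ at both levels. We write $\overline\mu$ for the law of a $\mu$-distributed configuration after its mean has been subtracted from every coordinate.

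\begin{thm}\label{Entropy}
Let $\beta>0$, $n\ge1$, and let $a,b>1$ be real. In the Jacobi, Laguerre and Gaussian cases, (\ref{exponential}) holds for all bounded measurable $\phi$, and every law $\mu$ of $n+1$ particles satisfies
\begin{align}\label{Han}
\frac{D(\mu\Lambda\,\|\,\M_n)}{n}\le\frac{D(\mu\,\|\,\M_{n+1})}{n+1}.
\end{align}
In the Gaussian case with $n\ge2$ we also have
\begin{align}\label{centred}
\frac{D(\overline{\mu\Lambda}\,\|\,\overline{\M_n})}{d_n}\le\frac{D(\overline\mu\,\|\,\overline{\M_{n+1}})}{d_{n+1}},\qquad d_m=(m-1)(1+\theta m).
\end{align}
The constants in (\ref{Han}) and (\ref{centred}) are optimal.
\end{thm}

\begin{rmk}
Inequality (\ref{centred}) is a counterpart, at finite $n$ and $\beta$, of the monotonicity of free entropy along the minor process, due to Shlyakhtenko and Tao \cite{ShlyakhtenkoTao}. That result is in turn a free analogue of the theorem of \cite{ABBN}. At $\beta=\infty$ the map (\ref{roots}) is differentiation of polynomials, and the corresponding monotonicity is proved in \cite{GSS}.
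\end{rmk}

\begin{rmk}
We do not prove (\ref{hyper}) at finite $p$ for other values of $\beta$, or for non-integer $a,b$. Our argument perturbs a function on $G_n$ in directions that destroy its invariance, and we have no substitute for these directions when there is no Grassmannian.
\end{rmk}

We end the introduction with a word on the proofs. For Theorem \ref{Radon} we compare a nearly extremal $f$ with its translates $f\circ g$, for $g\in GL_N(\K)$ close to the identity. The sum of the second variations forces $f$ to be nearly isotropic inside most $k$-planes. An elliptic estimate then shows that $Rf$ is nearly constant. Summing second variations over a non-compact symmetry group is the idea of Frank and Lieb \cite{FrankLieb}, and Hang and Wang \cite{HangWang} used subcritical exponents to obtain the centering that it requires. Here the elliptic estimate replaces compactness and spherical harmonics, and a continuation in the exponent proves boundedness along the way. For Theorem \ref{Entropy} we use the heat flow method of Carlen, Lieb and Loss \cite{CLL}, with the intertwining in place of a product structure. As in \cite{GSS}, the constant comes from the Jacobian matrix of the roots.

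\section{Preliminaries on Grassmannians}
Fix $1\le n<k<N$. In this section, and in the next until the end of Step 4, we set
\begin{align*}
p=N/k,\qquad q=N/n,
\end{align*}
so that $1<p<q<\infty$. Matrices over $\K$ carry the inner product $\langle A,B\rangle=\operatorname{Re}\tr(A^*B)$. Let $\mathfrak p$ be the Euclidean space of Hermitian $N\times N$ matrices of trace zero. For $W\in G_m$, let $P_W$ be the orthogonal projection onto $W$, and put
\begin{align*}
\Pi_W=P_W-\frac mN I\in\mathfrak p,\qquad|\Pi_W|^2=\frac{m(N-m)}{N}.
\end{align*}
The tangent space of $G_m$ at $W$ is $\operatorname{Hom}_\K(W,W^\perp)$, and $\sigma_m$ is the normalized Riemannian volume. We write $\pi$ for the invariant probability measure on pairs $F\subset E$ with $F\in G_n$, $E\in G_k$. We call $g$ \textit{unimodular} if $J_g(\K^N)=1$. The first lemma is standard.

\begin{lem}\label{covariance}
For unimodular $g$ and measurable $f\ge0$ on $G_n$,
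\begin{align*}
\int f\circ g^{-1}\,d\sigma_n=\int fJ_g^{-N}\,d\sigma_n,\qquad\|R(f\circ g^{-1})\|_q=\|R(fJ_g^{-k})\|_q.
\end{align*}
\end{lem}
\begin{proof}
For any invertible $g$, the differential of $W\mapsto gW$ on $\operatorname{Hom}_\K(W,\K^N/W)$ is $Z\mapsto\bar gZ(g|_W)^{-1}$, where $\bar g$ is the map induced on the quotient. Its Jacobian is
\begin{align}\label{jacobian}
\big(J_g(\K^N)/J_g(W)\big)^mJ_g(W)^{-(N-m)}=J_g(\K^N)^mJ_g(W)^{-N}.
\end{align}
This gives the first identity. The same formula for $g:E\to gE$ gives
\begin{align*}
R(fJ_g^{-k})(E)=J_g(E)^{-n}R(f\circ g^{-1})(gE).
\end{align*}
Raise this to the power $q=N/n$ and integrate, using (\ref{jacobian}) on $G_k$.
\end{proof}

For $S\in\mathfrak p$, let $g_S=e^{S/\beta}$, which is unimodular, and let $\ell_W(S)=\log J_{g_S}(W)$. For a function of $S$, the symbols $\nabla$ and $\Delta$ denote its Euclidean gradient and Laplacian \textit{evaluated at $S=0$}.

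\begin{lem}\label{harmonic}
We have $\nabla\ell_W=\Pi_W$ and $\Delta\ell_W=N|\Pi_W|^2$. In particular $\Delta e^{-N\ell_W}=0$.
\end{lem}
\begin{proof}
The number $J_{g_S}(W)^2$ is the real determinant of the compression of $e^{2S/\beta}$ to $W$. Real traces are $\beta$ times $\operatorname{Re}\tr$, so expanding the logarithm gives
\begin{align*}
\ell_W(S)=\langle S,P_W\rangle+\frac1\beta|(I-P_W)SP_W|^2+O(|S|^3).
\end{align*}
Choose an orthonormal basis of $\mathfrak p$ adapted to $W\oplus W^\perp$. It has $\beta m(N-m)$ block off-diagonal elements, for each of which $|(I-P_W)SP_W|^2=1/2$. The other elements contribute nothing. Hence $\Delta\ell_W=m(N-m)$.
\end{proof}

Now let $f\ge0$, and suppose that $H=Rf$ belongs to $L^q$. Define
\begin{align}\label{anisotropy}
T(E)=\frac1{H(E)}\int_{F\subset E}f(F)P_F\,dF-\frac nkP_E,
\end{align}
with $T(E)=0$ where $H(E)=0$. This matrix measures the anisotropy of $f$ inside $E$. It satisfies $T=P_ETP_E$, $\tr T=0$ and $|T|\le\sqrt n$.

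\begin{lem}\label{elliptic}
There is $C_0=C_0(\beta,n,k,N)$ such that $\big\|H-\int f\,d\sigma_n\big\|_q\le C_0\big\|H|T|\big\|_q$.
\end{lem}
\begin{proof}
Let $\varphi$ be smooth on $G_k$. For a Hermitian operator $B$ on $E$, put
\begin{align*}
\mathcal H\varphi(E)[B]=\sum_i\operatorname{Hess}\varphi(Z_i,Z_iB),
\end{align*}
where $(Z_i)$ is a real orthonormal basis of $\operatorname{Hom}_\K(E,E^\perp)$. This is linear in $B$, and $\mathcal H\varphi(E)[P_E]=\Delta_G\varphi(E)$, where $\Delta_G$ is the Laplace-Beltrami operator of $G_k$.

For fixed $F$, the set $G^F=\{E:E\supset F\}$ is a compact submanifold of $G_k$ without boundary. It is totally geodesic, being a component of the fixed point set of the isometry induced by $I-2P_F$. Its tangent space at $E$ consists of those $Z$ that vanish on $F$, and the orthogonal projection onto this space is $Z\mapsto Z(P_E-P_F)$. Therefore $\mathcal H\varphi(E)[P_E-P_F]$ is the Laplacian of $\varphi|_{G^F}$, and has mean zero on $G^F$. Under $\pi$, the law of $E$ given $F$ is the normalized volume of $G^F$. Thus
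\begin{align*}
0=\int f(F)\,\mathcal H\varphi(E)[P_E-P_F]\,d\pi=\int H\Big(\Big(1-\frac nk\Big)\Delta_G\varphi-\mathcal H\varphi[T]\Big)d\sigma_k.
\end{align*}
Given a smooth $\psi$, solve $\Delta_G\varphi=\psi-\int\psi\,d\sigma_k$. Since $G_k$ is compact and connected and $1<q'<\infty$, the Calder\'on-Zygmund estimate gives $\|\operatorname{Hess}\varphi\|_{q'}\le C\|\psi\|_{q'}$. As $\int H\,d\sigma_k=\int f\,d\sigma_n$, we obtain
\begin{align*}
\Big|\int\Big(H-\int f\,d\sigma_n\Big)\psi\,d\sigma_k\Big|=\Big|\int H\Delta_G\varphi\,d\sigma_k\Big|\le C_0\big\|H|T|\big\|_q\|\psi\|_{q'}.
\end{align*}
The lemma follows by duality.
\end{proof}

\section{Proof of the norm inequalities}
\begin{proof}[Proof of Theorem \ref{Radon}]
There are five steps.

\paragraph{Step 1} We compute two variations of $\log\|Rf\|_q$. Let $f\ge0$ and $H=Rf$, with $0<\|H\|_q<\infty$. Let $\E$ denote expectation under the probability measure
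\begin{align*}
\|H\|_q^{-q}f(F)H(E)^{q-1}\,\pi(dF,dE),
\end{align*}
and put $A=\E\,\Pi_F$. In this notation Lemma \ref{elliptic} implies
\begin{align}\label{absorb}
\|H\|_q\le\|f\|_1+C_0\big(\E|T|^q\big)^{1/q}\|H\|_q.
\end{align}
Define, using Lemma \ref{covariance} for the last equality,
\begin{align*}
\Phi_1(S)&=\log\|R(fe^{\langle S,\Pi\rangle})\|_q,\\
\Phi_2(S)&=\log\|R(f\circ g_S^{-1})\|_q=\log\|R(fe^{-k\ell(S)})\|_q.
\end{align*}
On $\{|S|\le1\}$, their derivatives of orders one to three are bounded independently of $f$. Indeed, for any finite measure $\nu$, the derivatives of $\log\int e^{h_S}d\nu$ are polynomials in averages of products of derivatives of $h_S$. Apply this first to the integral over $F$ and then to the integral over $E$.

We claim that
\begin{align}\label{variations}
\nabla\Phi_1=A,\qquad\nabla\Phi_2=-kA,\qquad\Delta\Phi_2=k^2\big((q-1)\E|T|^2-q|A|^2\big).
\end{align}
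The gradients follow from Lemma \ref{harmonic}. For the Laplacian, let $H_S=R(fe^{-k\ell(S)})$ and
\begin{align*}
m(E)=\E[\Pi_F\mid E]=\frac nk\Pi_E+T(E).
\end{align*}
Recall that $|\Pi_F|^2=n(N-n)/N$ does not depend on $F$. By Lemma \ref{harmonic}, $\nabla\log H_S=-km$ and
\begin{align*}
\Delta\log H_S=-kN|\Pi_F|^2+k^2\big(|\Pi_F|^2-|m|^2\big).
\end{align*}
Since $\Phi_2=q^{-1}\log\int H_S^q\,d\sigma_k$, it follows that
\begin{align*}
\Delta\Phi_2&=\E\,\Delta\log H_S+qk^2\big(\E|m|^2-|A|^2\big)\\
&=-\frac{k(N-k)n(N-n)}{N}+k^2(q-1)\E|m|^2-qk^2|A|^2.
\end{align*}
Now $T(E)$ is orthogonal to $\Pi_E$, so $|m|^2=n^2(N-k)/(kN)+|T|^2$. As $q-1=(N-n)/n$, the constant terms cancel. This proves (\ref{variations}).

\paragraph{Step 2} We show that approximate maximizers of a subcritical problem are nearly isotropic. Let $p<r\le s$, and assume that $R:L^s\to L^q$ is bounded. Fix $\epsilon>0$; if $r=s$ we also allow $\epsilon=0$. For non-zero $f\ge0$ in $L^s$, define
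\begin{align*}
\mathcal F(f)=\log\|Rf\|_q-\int\Theta(f)\,d\sigma_n,\qquad\Theta(t)=\frac{t^r}{r}+\epsilon\frac{t^s}{s}.
\end{align*}
By our assumption $\sup\mathcal F<\infty$. Let $f$ run through a maximizing sequence, to which the symbol $o(1)$ will refer. Replacing each $f$ by its best scalar multiple, we may assume that $\rho=f^r+\epsilon f^s$ is a probability density. In particular $\|f\|_1\le\|f\|_r\le1$.

Consider the functions
\begin{align*}
\Psi_1(S)&=\mathcal F(fe^{\langle S,\Pi\rangle}),\\
\Psi_2(S)&=\mathcal F(f\circ g_S^{-1})=\Phi_2(S)-\int\Theta(f)e^{-N\ell(S)}\,d\sigma_n.
\end{align*}
By Step 1 and the normalization of $\rho$, their derivatives of orders one to three are bounded on the unit ball, uniformly along the sequence. Also $\sup_S\Psi_i(S)\le\Psi_i(0)+o(1)$. Taylor's formula therefore gives $\nabla\Psi_i=o(1)$ and $\Delta\Psi_i\le o(1)$. By Lemma \ref{harmonic}, the integral in $\Psi_2$ has zero Laplacian. Hence (\ref{variations}) yields
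\begin{align}
A&=\int\rho\,\Pi\,d\sigma_n+o(1),\label{first}\\
A&=p\int\Theta(f)\,\Pi\,d\sigma_n+o(1),\label{second}\\
(q-1)\E|T|^2&\le q|A|^2+o(1).\label{third}
\end{align}
Subtract $r/p$ times (\ref{second}) from (\ref{first}). Since $0\le\rho-r\Theta(f)\le(1-r/s)\rho$ and $|\Pi|\le\sqrt n$, we get $(r/p-1)|A|\le\sqrt n(1-r/s)+o(1)$. Inserting this in (\ref{third}) and using $p<s$, we conclude that
\begin{align}\label{isotropy}
\E|T|^2\le\frac{nq}{q-1}\Big(\frac{s-r}{r-p}\Big)^2+o(1).
\end{align}

\paragraph{Step 3} We prove (\ref{critical}). Since $|T|\le\sqrt n$, (\ref{isotropy}) provides a constant $\gamma=\gamma(\beta,n,k,N)>0$ with the following property. If $s-r\le\gamma(r-p)$, then eventually $C_0(\E|T|^q)^{1/q}\le1/2$ along the sequence of Step 2. In that case (\ref{absorb}) gives $\|Rf\|_q\le2$, and so
\begin{align*}
\sup\mathcal F\le\log2\qquad\text{for every }\epsilon>0.
\end{align*}
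Apply this to a fixed bounded $f\ge0$ with $\|f\|_r=1$, and let $\epsilon\to0$. We find $\|Rf\|_q\le2e^{1/r}$. By monotone convergence, $R:L^r\to L^q$ is bounded.

Boundedness thus passes from the exponent $s$ to the exponent $p+(s-p)/(1+\gamma)$. It holds for $s=q$ by Jensen's inequality. By iteration, $R:L^r\to L^q$ is bounded for every $r>p$.

We may now use Step 2 with $s=r>p$ and $\epsilon=0$. The maximizing sequence has $\|f\|_r=1$, and $\|Rf\|_q$ tends to the norm of $R:L^r\to L^q$. By (\ref{isotropy}), $\E|T|^q\to0$. Then (\ref{absorb}) shows that this norm is at most $1$. Letting $r\downarrow p$ gives (\ref{critical}) for bounded $f$, and monotone convergence gives it in general.

\paragraph{Step 4} We find the extremals. For unimodular $g$, put $g\cdot f=(fJ_g^k)\circ g^{-1}$. By Lemma \ref{covariance}, $\|R(g\cdot f)\|_q=\|Rf\|_q$, and the measure $(g\cdot f)^p\sigma_n$ is the image of $f^p\sigma_n$ under $g$. Constants give equality in (\ref{critical}), hence so do the functions $cJ_g^{-k}$. Rescaling $g$ only changes $c$.

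Conversely, let $f\ge0$ with $\|f\|_p=\|Rf\|_q=1$, and put $\nu=f^p\sigma_n$. We claim that $g\mapsto\int\log J_g\,d\nu$ attains its minimum over unimodular $g$. Write $g=U_1\operatorname{diag}(e^{\tau_i})U_2$, with $U_1,U_2$ unitary, $\tau_1\ge\dots\ge\tau_N$ and $\sum\tau_i=0$. Then $\tau_1+\dots+\tau_n\ge c_1|\tau|$ for some constant $c_1>0$. Let $\zeta(F)$ be the Jacobian of the projection of $F$ onto the first $n$ coordinates, which is positive almost everywhere. We have the two bounds
\begin{align*}
\log J_g(F)\ge\beta c_1|\tau|+\log\zeta(U_2F),\qquad\log J_g(F)\ge-\beta n|\tau|.
\end{align*}
Since $\nu\ll\sigma_n$, for each $\eta>0$ there is $\delta\in(0,1)$ such that $\nu(\zeta(U_2F)<\delta)\le\eta$ for all $U_2$. Hence
\begin{align*}
\int\log J_g\,d\nu\ge\beta\big((1-\eta)c_1-\eta n\big)|\tau|+\log\delta.
\end{align*}
For small $\eta$ this tends to infinity with $|\tau|$, which proves the claim.

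Let $g$ be a minimizer and $\tilde f=g\cdot f$. Differentiating $J_{g_Sg}(F)=J_{g_S}(gF)J_g(F)$ in $S$ shows that $\int\tilde f^p\,\Pi\,d\sigma_n=0$. By (\ref{critical}), $\tilde f$ is an exact maximizer of $\mathcal F$ for $\Theta(t)=t^p/p$. The derivation of (\ref{first}) and (\ref{third}) did not use $r>p$, so they hold for $\tilde f$ with no error terms. Thus $A=0$ and $\E|T|^2=0$. By (\ref{absorb}), $\|\tilde f\|_1\ge1=\|\tilde f\|_p$. As $p>1$, this forces $\tilde f=1$, that is, $f=J_g^{-k}$.

\paragraph{Step 5} Let $p,q\in[1,\infty]$ now be arbitrary. The norm of $R$ is $1$ when $(1/p,1/q)$ is $(0,0)$, $(k/N,n/N)$ or $(1,1)$. By the Riesz-Thorin theorem and $R1=1$, it is $1$ on the broken line through these points. By monotonicity of $L^q$ norms, it is $1$ above this line as well. This is the region (\ref{region}).

For the converse, fix a unit vector $e$. Under $\sigma_m$, the variable $|P_We|^2$ has the Beta$(\theta m,\theta(N-m))$ law, so $\sigma_m(|P_We|\le\delta)\asymp\delta^{\beta m}$ as $\delta\to0$. If $f$ is the indicator of $\{|P_Fe|\le\delta\}$, then $Rf=1$ on $\{|P_Ee|\le\delta\}$. Boundedness therefore forces $k/q\ge n/p$. Taking orthogonal complements identifies the adjoint of $R$ with the Radon transform from $G_{N-k}$ to $G_{N-n}$. The same test for the adjoint gives the second condition in (\ref{region}).
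\end{proof}

\begin{proof}[Proof of Theorem \ref{Jacobi}]
Fix a subspace $V\subset\K^N$ of dimension $a+n-1\ge k$. Its codimension is $b+n-1\ge k$. Let $x(W)$ be the spectrum of the compression of $P_V$ to $W$. A uniform $W\in G_m$ is the span of a Gaussian $N\times m$ matrix $X$, and $x(W)$ is the spectrum of $(X^*X)^{-1}X^*P_VX$. By the Wishart construction of the Jacobi ensemble (Section 3.6 of \cite{Forrester}), its law is $\M^m_{\dim V-m+1,\,\dim V^\perp-m+1}=\M_m$ for $n\le m\le k$.

Consider a uniform hyperplane of $W$. In an eigenbasis of the compression, the squared moduli of the coordinates of its unit normal are Dirichlet$(\theta,\dots,\theta)$, and the spectrum attached to the hyperplane is given by (\ref{roots}). Iterating, $R(f\circ x)=(\Lambda_{n,k}f)\circ x$. Thus (\ref{hyper}) for $p\ge N/k$ follows from Theorem \ref{Radon}.

Let $g$ be $\sqrt{1+t}$ on $V$ and the identity on $V^\perp$. Then $J_g^{-k}=f_t\circ x$ with $f_t(y)=\prod_j(1+ty_j)^{-\theta k}$, which gives the stated cases of equality. As $t\to0$, the variances of $f_t$ and $\Lambda_{n,k}f_t$ are $v_nt^2+O(t^3)$ and $v_kt^2+O(t^3)$, with $v_n>0$. Their means agree, so
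\begin{align*}
\|\Lambda_{n,k}f_t\|_{pk/n}-\|f_t\|_p=\frac{t^2}{2}\Big(\Big(\frac{pk}{n}-1\Big)v_k-(p-1)v_n\Big)+O(t^3).
\end{align*}
The coefficient of $t^2$ vanishes at $p=N/k$. Since $(p-1)/(pk/n-1)$ is strictly increasing in $p$, the coefficient is positive for $1\le p<N/k$, and (\ref{hyper}) fails there.

Finally, $\Lambda_{n,k}\mathbf 1_{[0,\delta]^n}=1$ on $[0,\delta]^k$, while by scaling
\begin{align}\label{small}
\M_m([0,\delta]^m)\asymp\delta^{\theta m(a+n-1)}\qquad(\delta\to0).
\end{align}
This rules out boundedness when $q>pk/n$.
\end{proof}

\section{Proof of the entropy inequalities}\label{SectionEntropy}
Let $I$ be $[0,1]$, $[0,\infty)$ or $\mathbb{R}$, and let $\alpha(x)$ be $x(1-x)$, $x$ or $1$, in the Jacobi, Laguerre and Gaussian cases respectively. Note that $\alpha$ is concave. With $\varrho_m$ the density of $\M_m$, define
\begin{align*}
L_mf=\frac1{\varrho_m}\sum_{i=1}^m\partial_i\big(\varrho_m\alpha(x_i)\partial_if\big),\qquad\Gamma(f)=\sum_{i=1}^m\alpha(x_i)(\partial_if)^2.
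\end{align*}
Call a function \textit{tame} if it is smooth and it and all its derivatives have at most polynomial growth. For tame symmetric $f$, integration by parts gives $\int L_mf\,d\M_m=0$ and $\int fL_mf\,d\M_m=-\int\Gamma(f)\,d\M_m$. The operator $L_m$ preserves the space of symmetric polynomials of degree at most any given number. On that space it is self-adjoint and non-positive, and its kernel consists of the constants.

\begin{proof}[Proof of Theorem \ref{Entropy}]
There are four steps.

\paragraph{Step 1} We record the intertwining in the form we need. For symmetric polynomials $f$,
\begin{align}\label{intertwining}
L_{n+1}\Lambda f=\Lambda L_nf.
\end{align}
In the Jacobi case this is Step 1 of the proof of Theorem 1.1 in \cite{Assiotis}, where the generator is $2L_m$. In the other two cases, $L_m$ is a constant multiple of the $\beta$-Laguerre generator of \cite{Assiotis} (with $d=2a$ at level $n$), or of the Dyson generator of \cite{RamananShkolnikov}, plus a multiple of $\sum x_i\partial_i$. Those papers prove (\ref{intertwining}) for the generators, and $\sum x_i\partial_i$ commutes with $\Lambda$ by homogeneity. By (\ref{roots}), both sides of (\ref{intertwining}) are rational in $\theta$, so the identity holds for every $\theta>0$.

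Every symmetric polynomial is the sum of its $\M_n$-mean and $L_n$ of a symmetric polynomial. Hence (\ref{intertwining}) shows that $\M_{n+1}\Lambda$ and $\M_n$ have the same moments. Since $\M_n$ has an exponential moment, it is determined by its moments, and polynomials are dense in $L^2(\M_n)$ (see \cite{DeJeu}). In particular $\M_{n+1}\Lambda=\M_n$.

Now let $f=h(e_1,\dots,e_n)$, where $h$ is tame and the $e_j$ are the elementary symmetric polynomials. By (\ref{roots}), each $e_j(y)$ is a polynomial in $(x,w)$, so $\Lambda f$ is tame and symmetric. Approximate $h$ by polynomials, locally in $C^2$. The resulting approximations of $f$ and $\Lambda f$ also converge locally in $C^2$. On a cube, $L_m$ is continuous from symmetric $C^2$ functions to bounded functions. Therefore (\ref{intertwining}) holds for these $f$ too.

\paragraph{Step 2} For such $f$ we prove that, on $I^{n+1}$,
\begin{align}\label{gradient}
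\Gamma(\Lambda f)\le\kappa\,\Lambda\Gamma(f),\qquad\kappa=\frac n{n+1}.
\end{align}
In the Gaussian case, if $n\ge2$ and $f$ is invariant under common translations of the coordinates, we prove it with $\kappa=d_n/d_{n+1}$.

By continuity we may take the $x_i$ distinct. The $y_j$ in (\ref{roots}) are then almost surely distinct. They are the eigenvalues of the compression of $\operatorname{diag}(x)$ to the hyperplane of $\mathbb{R}^{n+1}$ orthogonal to $(\sqrt{w_i})_i$. If $u_1,\dots,u_n$ are orthonormal eigenvectors, then $Q_{ji}:=\partial y_j/\partial x_i=u_j(i)^2$. Consequently
\begin{align*}
\sum_iQ_{ji}=1,\qquad\sum_iQ_{ji}x_i=y_j,\qquad\sum_jQ_{ji}=1-w_i.
\end{align*}
We have $\partial_i\Lambda f=\E\sum_jQ_{ji}\partial_jf(y)$ and $\E(1-w_i)=n/(n+1)$. The Cauchy-Schwarz inequality gives
\begin{align*}
(\partial_i\Lambda f)^2\le\frac n{n+1}\,\E\sum_jQ_{ji}(\partial_jf(y))^2.
\end{align*}
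Multiply by $\alpha(x_i)$ and sum over $i$. By concavity $\sum_iQ_{ji}\alpha(x_i)\le\alpha(y_j)$, and (\ref{gradient}) follows.

In the translation invariant case let $\xi_i=\partial_i\Lambda f(x)$. Then $\sum_i\xi_i=0$ and $\sum_j\partial_jf=0$. Let $B$ be the compression of $\operatorname{diag}(\xi)$ to the same hyperplane. Its diagonal entries in the basis $(u_j)$ are $(Q\xi)_j$. Hence
\begin{align*}
|\xi|^2=\E\sum_j\partial_jf(y)\Big((Q\xi)_j-\frac{\tr B}{n}\Big)\le\big(\Lambda\Gamma(f)\big)^{1/2}\Big(\E\Big[\tr B^2-\frac{(\tr B)^2}{n}\Big]\Big)^{1/2}.
\end{align*}
Here $\tr B=-\sum w_i\xi_i$ and $\tr B^2=|\xi|^2-2\sum w_i\xi_i^2+(\sum w_i\xi_i)^2$. The Dirichlet covariances give $\E(\sum w_i\xi_i)^2=|\xi|^2/\big((n+1)(1+\theta(n+1))\big)$. The last expectation is therefore
\begin{align*}
\frac{n-1}{n+1}\Big(1+\frac1{n(1+\theta(n+1))}\Big)|\xi|^2=\frac{d_n}{d_{n+1}}|\xi|^2,
\end{align*}
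as required.

\paragraph{Step 3} We prove (\ref{exponential}) with $c=1/\kappa$. Let $u_0$ be a symmetric polynomial with $u_0\ge\epsilon>0$ on $I^n$, and put $u_t=e^{tL_n}u_0$. These are polynomials of bounded degree, which converge coefficientwise to $\int u_0\,d\M_n$ as $t\to\infty$.

Let $\chi$ be tame and convex, zero on $[\epsilon,\infty)$ and positive elsewhere. Then
\begin{align*}
\frac d{dt}\int\chi(u_t)\,d\M_n=-\int\chi''(u_t)\Gamma(u_t)\,d\M_n\le0,
\end{align*}
so $u_t\ge\epsilon$ on $I^n$ for all $t$. Thus $\log u_t$ agrees on $I^n$ with a function of the kind considered in Step 1. Set $v_t=\exp(c\Lambda\log u_t)$. It has polynomial growth, since $v_t\le(\Lambda u_t)^c$, and so do its derivatives. We have $\partial_t\log u_t=L_n\log u_t+\Gamma(\log u_t)$. By (\ref{intertwining}) and (\ref{gradient}),
\begin{align*}
\partial_tv_t-L_{n+1}v_t=cv_t\big(\Lambda\Gamma(\log u_t)-c\,\Gamma(\Lambda\log u_t)\big)\ge0.
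\end{align*}
Hence $\int v_t\,d\M_{n+1}$ is non-decreasing. By dominated convergence its limit is $(\int u_0\,d\M_n)^c$. This is (\ref{exponential}) for $\phi=\log u_0$.

For bounded measurable $\phi$, let $\epsilon=\inf e^\phi$, and take $u_0=\epsilon+P^2$ with symmetric polynomials $P\to(e^\phi-\epsilon)^{1/2}$ in $L^2(\M_n)$. Then $u_0\to e^\phi$ and $\log u_0\to\phi$ in $L^1(\M_n)$, so $\Lambda\log u_0\to\Lambda\phi$ in $L^1(\M_{n+1})$. Fatou's lemma along a subsequence gives (\ref{exponential}).

In the Gaussian case $L_n$ preserves translation invariant symmetric polynomials, and these are dense in $L^2(\overline{\M_n})$. The same argument then gives (\ref{exponential}) with $c=d_{n+1}/d_n$ for translation invariant $\phi$.

\paragraph{Step 4} We pass to entropy. Recall that $D(\mu\|\nu)=\sup_\phi\big(\int\phi\,d\mu-\log\int e^\phi\,d\nu\big)$, the supremum being over bounded measurable $\phi$. By (\ref{exponential}),
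\begin{align*}
c\int\phi\,d(\mu\Lambda)=\int c\Lambda\phi\,d\mu\le D(\mu\|\M_{n+1})+c\log\int e^\phi\,d\M_n.
\end{align*}
Optimizing over $\phi$ gives (\ref{Han}). Since $\Lambda$ preserves translation invariance, the same argument gives (\ref{centred}).

It remains to check optimality. The kernel $\Lambda$ commutes with translations and dilations. Translating the Gaussian $\M_m$ by $t$ produces relative entropy $mt^2/2$. Dilating the Laguerre $\M_m$ by $t$ produces $\theta m(a+n-1)(t-1-\log t)$. Dilating the Gaussian $\overline{\M_m}$ by $t$ produces $d_m(t^2-1-2\log t)/2$. In these cases there is equality.

In the Jacobi case, let $\mu$ be $\M_{n+1}$ conditioned on $[0,\delta]^{n+1}$. Then $D(\mu\|\M_{n+1})=-\log\M_{n+1}([0,\delta]^{n+1})$. The law $\mu\Lambda$ is supported in $[0,\delta]^n$, so $D(\mu\Lambda\|\M_n)\ge-\log\M_n([0,\delta]^n)$. The estimate (\ref{small}) holds for all $\beta>0$ and real $a,b>1$. It shows that the ratio of the two sides of (\ref{Han}) tends to $1$ as $\delta\to0$.
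\end{proof}

\end{document}
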